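# A Square-Root Law for Two-Sample Tests of Text Generation Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two collections of documents are often compared by fitting a language model and then testing on held-out text. This article bounds how much data any test can save by not learning the generator. Consider any family of generators of independent, fixed-length documents whose members differ by at most $L$ nats per word in Kullback–Leibler divergence. Suppose that $S(\delta)$ words per collection suffice to distinguish identical generators from generators more than $\delta$ nats per word apart. We show that
$$C\int_\Delta^L S(\delta)^2\log^3(e\delta/\Delta)\,d\delta$$
words then suffice to learn the generator to excess log-loss $3\Delta$ per word. The constant $C$ is absolute, so it does not depend on the dictionary, the document length or the architecture. Explicit models attain the bound up to a constant. With an additional factor, the inequality also covers Hellinger distance, total variation and differences in entropy. The same method proves the relation $n_{\rm estimation}\lesssim\epsilon^2n_{\rm test}^2$ for one-sample tests in every convex class of densities bounded above and below. It also proves it for signal detection in every compact, convex, centrally symmetric Gaussian sequence model. The results concern sample size only, and the estimators need not be computationally efficient.

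## 1 Introduction

Deciding whether two collections of documents come from the same generator has become a routine task. It arises when incident reports are compared across subgroups [1] and when a deployed language model is audited against a reference [2]. The first practical question is how much text a reliable comparison requires.

Many procedures learn before they test, for example by optimizing kernel features [3] or by training a classifier [4]. Xu, Qian, Liu and Guo [1] fit a neural language model on an estimation set and compare the entropies of two collections on an inference set. They note that the split costs power, and they propose making better use of the estimation data. Behind this proposal lies a more basic question: how much of the cost of learning the generator can any test avoid?

Minimax theory answers this question one model at a time. Testing is known to be cheaper than estimation for smooth densities [5, 6], multinomial distributions [7] and balanced Bayesian networks [8]. Testing against an entropy gap is studied in [9]. Gerber and Polyanskiy [10] observed that several classical families satisfy
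$$n_{\rm estimation}(\epsilon)\asymp\epsilon^2\,n_{\rm test}(\epsilon)^2. \tag{1.1}$$
They found a related trade-off for attributing a sample to one of two sources, which is developed further in [11]. Jia and Polyanskiy [12] proved the square-root lower bound on testing for convex Gaussian sequence models that are orthosymmetric, meaning invariant under every change of coordinate signs. To our knowledge, this is the most general previous result of its kind.

Extending this theory to text meets three obstacles. First, the usual lower bounds perturb many coordinates independently, and a family of language models need not contain such a hypercube. Second, the words of a document are dependent, and the likelihood ratio of two documents can grow exponentially with their length. Third, log-loss is not a metric, so the usual reduction of estimation to pairwise tests is unavailable.

This study proves the "$\lesssim$" half of (1.1) in an integrated form that requires no symmetry, convexity, mixing or triangle inequality. The information shared by two collections is a second difference of the entropy of a corpus, and hence a slope of the learning curve. A powerful test forces the collections to share information. It therefore forces the learning curve to fall.

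Two ideas are borrowed. The first is the square-root lower bound for deciding equality from simultaneous messages [13, 14]. The two-sample part of Theorem 3.2 is in essence a statistical form of its information-cost version, due to Chakrabarti, Shi, Wirth and Yao [15]. The second is the telescoping of conditional mutual information, known as pinning or correlation rounding [16, 17] and used in finite de Finetti theorems [18]. The contributions here are the inequality between minimax testing and minimax learning across all accuracies, its sharpness, and its consequences for convex models.

Section 2 defines the testing and learning problems. Section 3 states the main results. Section 4 presents examples and establishes sharpness, and Section 5 concludes. Proofs are in the supplementary materials that follow.

## 2 Problem Definition

A document is a random element of a measurable space $\mathcal X$. For text, $\mathcal X$ is the set of sequences of $T$ words from a dictionary of size $V$. A *model* $\mathcal P$ is a set of probability measures on $\mathcal X$, called generators. Documents are independent given their generator, and the dependence within a document is unrestricted.

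Logarithms are natural. We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\mathrm{TV}$ for total variation, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $h^2\le\mathrm{KL}$ and $h^2\le2\,\mathrm{TV}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

A *discrepancy* is a Borel function $d\ge0$ on $\mathcal P\times\mathcal P$ with $d(P,P)=0$. It need not be symmetric. Let $L=\sup d$. We consider three kinds of possibly randomized procedures at separation $\delta$.

* A **two-sample test** of sizes $(N_A,N_B)$ receives $N_A$ documents from $P_A\in\mathcal P$ and $N_B$ from $P_B\in\mathcal P$. It rejects with probability at most $1/3$ if $P_A=P_B$, and at least $2/3$ if $d(P_A,P_B)>\delta$.
* A **one-sample test** of size $N$ is given any $Q\in\mathcal P$ and receives $N$ documents from $P\in\mathcal P$. It has the same guarantees for $P=Q$ and for $d(P,Q)>\delta$.
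* An **attribution rule** of sizes $(N_A,N_B)$ receives $N_A$ documents from each of $P,Q\in\mathcal P$, and $N_B$ documents from one of the two. It names the source of the last collection with probability at least $2/3$ whenever $d(P,Q)>\delta$.

The sizes count all documents used, including any estimation set.

The **learning complexity** $m(\Delta)$ is the least number of documents for which some randomized estimator $\widehat P$, with values in $\mathcal P$, satisfies
$$\sup_{P\in\mathcal P}\mathbb E\,d(P,\widehat P)\le\Delta .$$
For $d=\mathrm{KL}/T$, the loss is the excess held-out log-loss per word.

The first theorem uses two conditions.

**(A1)** In total variation, $\mathcal P$ is totally bounded and $d$ is uniformly continuous. In particular, $L<\infty$.

**(A2)** For a constant $\kappa>0$ and every $Q\in\mathcal P$, there is a probability measure $Q^\circ$ such that $\mathrm{KL}(P\|Q^\circ)\le\kappa\{d(P,Q)+\Delta\}$ for all $P\in\mathcal P$.

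**Proposition 2.1.** *Condition (A2) holds with $\kappa=1$ for $d=\mathrm{KL}$, and with $\kappa=T$ for $d=\mathrm{KL}/T$. If all generators have densities at most $e^b$ with respect to one probability measure, where $b>0$, then it also holds*

1. *with $\kappa=4\{2+b+\log(1/\Delta)\}$, for $d=h^2$ or $d=\mathrm{TV}$ and $\Delta<1$;*
2. *with $\kappa=b/\Delta$, for every discrepancy.*

*For text, one may take $b=T\log V$. Condition (A1) then holds for $h^2$, for $\mathrm{TV}$, for the entropy gap, and for $\mathrm{KL}$ whenever it is bounded on $\mathcal P\times\mathcal P$.*

## 3 Limits of the Two-Sample Text Test

### 3.1 Entropy of a corpus and the learning curve

Draw $P$ from a finitely supported prior $\pi$, and draw documents $D_1,D_2,\dots$ from $P$. Let $\pi_m$ be the posterior given $D_{1:m}$, and let $\bar P_m$ be the posterior mean. The *learning curve* is
$$g_m=I(P;D_{m+1}\mid D_{1:m})=\mathbb E\,\mathrm{KL}(P\|\bar P_m).$$
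For text, $g_m$ is the entropy of the next document given an estimation set of size $m$, minus its entropy given the generator. Write $s_m=g_m-g_{m+1}$.

Let $X$ and $Y$ be disjoint collections of $a$ and $b$ further documents. Define
$$I_m(a,b)=I(X;Y\mid D_{1:m}),\qquad
J_m(a)=\mathbb E\,\mathrm{KL}\Big(\int P^{\otimes a}\,d\pi_m\,\Big\|\,\bar P_m^{\otimes a}\Big).$$
The first quantity compares two collections that share a generator with two collections whose generators are independent posterior draws. The second is its one-sample analogue.

**Proposition 3.1.** *We have $s_m\ge0$ and*
$$I_m(a,b)=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}s_{m+i+j},\qquad J_m(a)=\sum_{i=0}^{a-1}\sum_{j=0}^{i-1}s_{m+j}.$$
*Consequently, for every $m_0\ge0$,*
$$\sum_{m\ge m_0}I_m(a,b)\le ab\,g_{m_0},\qquad\sum_{m\ge m_0}J_m(a)\le a^2g_{m_0}. \tag{3.1}$$

The product $ab$ in (3.1) is the origin of the square-root law.

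### 3.2 From tests to estimators

**Theorem 3.1.** *Let $0<\Delta\le L$, and assume (A1) and (A2). Suppose that for each $\delta\in[\Delta,L]$ there is a two-sample test at separation $\delta$, with sizes $N_A(\delta),N_B(\delta)\ge1$ measurable in $\delta$. Then*
$$m(3\Delta)\le C_0\,\kappa\int_\Delta^L N_A(\delta)N_B(\delta)\log^3\frac{e\delta}{\Delta}\,d\delta,\qquad C_0=4\times10^4. \tag{3.2}$$
*If $\mathcal P$ is convex, the same bound holds for one-sample tests of size $N(\delta)$, with $N(\delta)^2$ in place of $N_A(\delta)N_B(\delta)$.*

The logarithmic weight costs only a constant for polynomial rates, because
$$\int_\Delta^\infty\delta^{-2\gamma}\log^3(e\delta/\Delta)\,d\delta=C_\gamma\Delta^{1-2\gamma}\qquad(\gamma>1/2). \tag{3.3}$$
When sample sizes are counted in words, the document length cancels.

**Corollary 3.1.** *Let $\mathcal P$ be any model for documents of length $T$. Suppose that $S(\delta)=TN(\delta)$ words per collection suffice for a two-sample test at separation $\delta$.*

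1. *Let $d=\mathrm{KL}/T$ be at most $L$. The number of words needed to reach excess log-loss $3\Delta$ per word is at most*
$$C_0\int_\Delta^LS(\delta)^2\log^3(e\delta/\Delta)\,d\delta .$$
2. *Let $d(P,Q)=|\mu(P)-\mu(Q)|$, where $\mu$ is the entropy per word. The number of words needed to estimate $\mu(P)$ with mean absolute error $3\Delta$ is at most*
$$C_0\,\frac{\log V}{\Delta}\int_\Delta^{\log V}S(\delta)^2\log^3(e\delta/\Delta)\,d\delta .$$

The truncation in [1], which keeps next-word probabilities above $e^{-B}$, gives $L\le B$ in part 1. Part 2 applies to every test of identical generators against an entropy gap, however it splits or reuses the data.

**Corollary 3.2.** *Let $d=\mathrm{KL}$, assume (A1), and let $\alpha>0$. If $m(\Delta)\ge c\Delta^{-1/\alpha}$ along a sequence $\Delta\to0$, then there are no two-sample tests of sizes $N_A=N_B=o\big(\delta^{-(1+\alpha)/(2\alpha)}\big)$ as $\delta\to0$.*

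Thus a minimax learning rate $m^{-\alpha}$ limits the detectable divergence to order $N^{-2\alpha/(1+\alpha)}$. For smoothness $\beta$ in dimension $q$, the learning exponent $2\beta/(2\beta+q)$ gives the testing exponent $4\beta/(4\beta+q)$. This is the known optimal value [5, 6].

### 3.3 Theorem on power at a single separation

Estimation lower bounds are commonly proved by applying Fano's inequality to a packing. Every such packing also limits testing.

**Theorem 3.2.** *Let $P_1,\dots,P_M\in\mathcal P$, with $M\ge2$. Suppose that $\mathrm{KL}(P_i\|P_0)\le K$ for all $i$ and some probability measure $P_0$.*

1. *If $d(P_i,P_j)>\delta$ for all $i\ne j$, then every two-sample test and every attribution rule at separation $\delta$ satisfies*
$$N_AN_BK^2\ge c\log M .$$
2. *Suppose that $\mathcal P$ is convex and that each $Q\in\mathcal P$ satisfies $d(P_i,Q)\le\delta$ for at most one $i$. Then every one-sample test at separation $\delta$ satisfies $N^2K^2\ge c\log M$.*

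Fano's inequality requires $NK\gtrsim\log M$ for estimation. With equal sample sizes, Theorem 3.2 requires $NK\gtrsim\sqrt{\log M}$ for testing. The packing needs no further structure.

### 3.4 Convex models

In the following two settings, a test at a single separation suffices and the integral disappears.

**Theorem 3.3.**

1. *Let $\mathcal P$ be a convex class of densities, with respect to a probability measure, taking values in $[1/\Lambda,\Lambda]$. Let $d=h^2$. If there is a one-sample test of size $N$ at separation $\Delta$, then*
$$m(C\Delta)\le C\Delta N^2,$$
*where $C$ depends only on $\Lambda$.*
2. *Let each observation be $\theta+\xi$, where $\xi$ is standard Gaussian white noise and $\theta$ lies in a compact convex set $\Theta=-\Theta\subset\ell_2$. Let $d=\|\theta-\theta'\|^2$. Suppose that $N$ observations distinguish $\theta=0$ from $\{\theta\in\Theta:\|\theta\|^2>\Delta\}$ with errors at most $1/3$. Then $m(C\Delta)\le C\Delta N^2$, with $C$ absolute.*

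With $\Delta=\epsilon^2$, both parts give the "$\lesssim$" half of (1.1) without logarithmic factors. Part 2 replaces the orthosymmetry assumed in [12] by central symmetry.

## 4 Examples and Sharpness

### 4.1 Models that attain the bound

The construction below uses the symmetric-matrix identity behind Blom's key distribution scheme [19].

**Theorem 4.1.** *For all integers $k\ge1$ and $s\ge2$, and all $\varepsilon\in(0,1]$, there is a finite model on $1+k4^s$ possible documents with the following properties.*

1. *A test with $N_A=N_B\le C\sqrt k/\varepsilon$ distinguishes equal from unequal generators.*
2. *For $d=\mathrm{KL}$, we have $L\le C\varepsilon s$ and $m(c\varepsilon s)\ge cks/\varepsilon$.*
3. *For $d=\mathrm{TV}$, we have $L\le\varepsilon/2$ and $m(c\varepsilon)\ge cks/\varepsilon$.*

For $d=\mathrm{KL}$ and $3\Delta=c\varepsilon s$, the right side of (3.2) is $O(ks/\varepsilon)$. Theorem 3.1 is therefore sharp up to a constant for all these parameters. It is also sharp for total variation when $s\ge\log(k/\varepsilon)$, so the factor $\kappa$ cannot be removed.

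For $\varepsilon=1$ and $s\ge\log k$, the documents can be written as binary strings of length $T\asymp s$. Testing then takes $O(\sqrt k\,T)$ words, while learning takes order $kT^2$ words. For $k=1$, a constant number of documents suffices for testing at every separation, while learning takes order $T$ documents. Hence the integral in (3.2) cannot in general be replaced by $\Delta N(\Delta)^2$.

### 4.2 Parametric language models

Suppose that the model contains generators $P_\theta$, for $\theta$ in a ball of radius $R$ in $\mathbb R^p$, with
$$\Lambda^{-1}\|\theta-\theta'\|^2\le\mathrm{KL}(P_\theta\|P_{\theta'})/T\le\Lambda\|\theta-\theta'\|^2 .$$
Let $r=2\sqrt{\Lambda\delta}\le R$. By comparing volumes, the concentric ball of radius $r$ contains $2^p$ points more than $r/2$ apart. Apply Theorem 3.2 with $d=\mathrm{KL}/T$ and $K=4T\Lambda^2\delta$. The word counts of the two collections must satisfy
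$$(TN_A)(TN_B)\ge cp/(\Lambda^4\delta^2).$$
This bound is non-asymptotic and uses no mixing condition.

### 4.3 Two limits of the law

*Convexity is needed for one-sample tests.* Let $\theta$ range over a binary code with length $k$, distance $k/4$ and $e^{ck}$ codewords. A document is a pair $(i,y)$, with $i$ uniform and $y=\theta_i$ with probability $3/4$. The KL divergences between distinct generators lie between two positive constants. Counting agreements with the null codeword gives a one-sample test of constant size. However, Fano's inequality gives $m(c)\ge ck$.

*The square-root saving is not always available.* For nonzero $z\in\mathbb F_2^T$, let $P_z(x)=2^{-T}\{1+\tfrac12(-1)^{z\cdot x}\}$. Maximum likelihood identifies $z$ with high probability from $O(T)$ documents. For uniform $z$, the law of $n$ documents has $\chi^2$-divergence $\{(5/4)^n-1\}/(2^T-1)$ from the uniform law. With $T$ documents per collection, the data are therefore nearly uniform, whether the two values of $z$ are equal or independent. In this model, learning first is optimal up to a constant.

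## 5 Discussion

This study bounds the cost of learning a text generator by an integrated square of the cost of testing it. Lower bounds for language modeling therefore give lower bounds for two-sample text tests. The comparison covers every use of the estimation data, and explicit models show that it cannot be improved in general.

The estimator behind Theorem 3.1 is obtained from posterior sampling and the minimax theorem, so no claim is made about running time. The constant $C_0$ and the power of the logarithm have not been optimized. Two questions remain open here: which neural architectures attain the square-root saving, and whether a similar law holds when the learner sees one long document instead of independent ones.

## Supplementary Materials

### S.1 Proof of Proposition 2.1

For the two forms of KL, take $Q^\circ=Q$. Let $\lambda$ be the dominating probability measure. For part 2, take $Q^\circ=\lambda$, so that $\mathrm{KL}(P\|Q^\circ)\le b$.

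For part 1, take $Q^\circ=(1-\Delta)Q+\Delta\lambda$, so that $dP/dQ^\circ\le e^b/\Delta$. We use the inequality [20]
$$\mathrm{KL}(P\|Q^\circ)\le\{2+\log\|dP/dQ^\circ\|_\infty\}\,h^2(P,Q^\circ).$$
Since $\mathrm{TV}(Q,Q^\circ)\le\Delta$, we have
$$h^2(P,Q^\circ)\le2h^2(P,Q)+4\Delta\le4\{d(P,Q)+\Delta\}$$
for both discrepancies. This proves part 1.

For text, let $\lambda$ be uniform. The simplex is compact, and $h^2$, TV and entropy are continuous on it. If $\mathrm{KL}\le L$ on $\mathcal P\times\mathcal P$, then all generators have the same support. Fixing $P\in\mathcal P$, every $Q\in\mathcal P$ satisfies
$$\sum_xP(x)\log\frac1{Q(x)}\le L+\log|\mathcal X| .$$
The probabilities $Q(x)$ are therefore uniformly bounded below on the support, and KL is uniformly continuous. ∎

### S.2 Proof of Proposition 3.1

Let $f_m=I(P;D_{1:m})$. This is finite because the prior has finite support, and $g_m=f_{m+1}-f_m$. The collections $X$ and $Y$ are independent given $P$ and $D_{1:m}$. Hence
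$$
\begin{aligned}
I_m(a,b)&=I(P;X\mid D_{1:m})+I(P;Y\mid D_{1:m})-I(P;X,Y\mid D_{1:m})\\
&=(f_{m+a}-f_m)-(f_{m+a+b}-f_{m+b})\\
&=\sum_{i<a}(g_{m+i}-g_{m+i+b}).
\end{aligned}
$$
This is the first identity. The case $a=b=1$ shows that $s_m\ge0$.

Given $D_{1:m}$, the posterior mean of $\mathrm{KL}(P^{\otimes a}\|\bar P_m^{\otimes a})$ equals the information between $P$ and $X$ plus the divergence of the mixture from $\bar P_m^{\otimes a}$. Taking expectations gives $ag_m=f_{m+a}-f_m+J_m(a)$. Thus $J_m(a)=\sum_{i<a}(g_m-g_{m+i})$, which is the second identity.

Finally, $\sum_{m\ge m_0}s_{m+\ell}\le g_{m_0}$ for every $\ell\ge0$. This gives (3.1). ∎

### S.3 A test bounds the spread of the posterior

In the two-sample case, let $Q_m$ be a draw from $\pi_m$, independent of $P$ given $D_{1:m}$. In the one-sample case, let $Q_m=\bar P_m$, which lies in $\mathcal P$ by convexity. Put
$$p_m(\delta)=\Pr\{d(P,Q_m)>\delta\}.$$

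**Lemma S.1.** *If a two-sample test of sizes $(N_A,N_B)$ exists at separation $\delta$, then for every integer $r\ge1$,*
$$p_m(\delta)\le3e^{-r/18}+2I_m(rN_A,rN_B).$$
*For a one-sample test of size $N$ in a convex model, the same holds with $J_m(rN)$ in place of $I_m(rN_A,rN_B)$.*

*Proof.* Let $\psi$ be the majority vote of $r$ independent repetitions of the test. By Hoeffding's inequality, both error probabilities are at most $\eta=e^{-r/18}$. Fix $D_{1:m}$, and let $p$ be the conditional probability that $d(P,Q_m)>\delta$.

In the two-sample case, let $\nu_0$ be the law of the two collections when they share a generator drawn from $\pi_m$. Let $\nu_1$ be their law when the generators are independent draws. Then $\nu_1$ is the product of the marginals of $\nu_0$. In the one-sample case, use the test for the null $\bar P_m$, and put $\nu_0=\bar P_m^{\otimes rN}$ and $\nu_1=\int P^{\otimes rN}d\pi_m$.

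In both cases, $\nu_0\psi\le\eta$ and $\nu_1\psi\ge p-\eta$. Since $0\le\psi\le1$, the triangle inequality in $L^2$ gives
$$\sqrt{\nu_1\psi}\le\sqrt{\nu_0\psi}+h(\nu_0,\nu_1).$$
Therefore $p\le3\eta+2h^2(\nu_0,\nu_1)$. Bound $h^2$ by $\mathrm{KL}(\nu_0\|\nu_1)$ in the two-sample case, and by $\mathrm{KL}(\nu_1\|\nu_0)$ in the one-sample case. Averaging over $D_{1:m}$ completes the proof. ∎

### S.4 Proof of Theorem 3.1

Write $w(\delta)=N_A(\delta)N_B(\delta)$, or $w(\delta)=N(\delta)^2$ in the one-sample case. We may assume that the integral in (3.2) is finite. Fix a finitely supported prior, and let $\rho_m=\mathbb E\,d(P,Q_m)$.

**Step 1: The risk controls the learning curve.** The posterior mean minimizes the posterior expected KL divergence. Thus (A2) gives, for each fixed $Q\in\mathcal P$,
$$\int\mathrm{KL}(P\|\bar P_m)\,d\pi_m\le\kappa\Big\{\int d(P,Q)\,d\pi_m+\Delta\Big\}.$$
Take $Q=Q_m$ and average. This yields
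$$g_m\le\kappa(\rho_m+\Delta). \tag{S.1}$$

**Step 2: Halving the risk.** Let $\Delta\le t<L$, and define
$$\mathcal I(t)=\int_t^Lw(\delta)\log^2(e\delta/t)\,d\delta .$$
We claim that if $\rho_{m_0}\le4t$, then $\rho_m\le2t$ for some $m\le m_0+27380\,\kappa\,\mathcal I(t)$.

For each $\delta\in[t,L]$, apply Lemma S.1 with
$$r=\lceil36\log(e\delta/t)\rceil\le37\log(e\delta/t).$$
Then $e^{-r/18}\le(t/e\delta)^2$. Sum over $m_0\le m<m_0+M$ and use (3.1) to obtain
$$\frac1M\sum_mp_m(\delta)\le\frac{3t^2}{e^2\delta^2}+\frac{2738\,g_{m_0}}{M}\,w(\delta)\log^2\frac{e\delta}{t}.$$
We have $\rho_m\le t+\int_t^Lp_m(\delta)\,d\delta$ and $3/e^2<1/2$. Also, (S.1) gives $g_{m_0}\le5\kappa t$. Integrating over $\delta$ therefore gives
$$\frac1M\sum_m\rho_m\le\frac32t+\frac{13690\,\kappa\,\mathcal I(t)}{M}\,t .$$
For $M=\lceil27380\,\kappa\,\mathcal I(t)\rceil$, the right side is at most $2t$. Some $m\le m_0+M-1$ then has $\rho_m\le2t$, which proves the claim.

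**Step 3: Summing over scales.** Put $t_j=2^j\Delta$, and let $j_*\ge0$ be the least index with $2t_{j_*}\ge L$. Then $\rho_0\le2t_{j_*}$. Apply Step 2 successively with $t=t_{j_*-1},\dots,t_0$. We obtain $\rho_m\le2\Delta$ for some
$$m\le27380\,\kappa\sum_{j<j_*}\mathcal I(t_j).$$
For a given $\delta\ge\Delta$, at most $\log(e\delta/\Delta)/\log2$ indices satisfy $t_j\le\delta$. Each has $\log(e\delta/t_j)\le\log(e\delta/\Delta)$. Since $27380/\log2<C_0$, we conclude that $m\le m_*$, where $m_*$ is the integer part of the right side of (3.2).

The estimator $Q_m$ takes values in $\mathcal P$ and may ignore additional documents. Hence every finitely supported prior admits an estimator that uses $m_*$ documents and has Bayes risk at most $2\Delta$.

**Step 4: Removing the prior.** Fix $\eta>0$. By (A1), there is a finite set $\mathcal P_0\subset\mathcal P$ such that every $P\in\mathcal P$ has some $P'\in\mathcal P_0$ with
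$$\mathrm{TV}(P,P')\le\eta,\qquad\sup_{Q\in\mathcal P}|d(P,Q)-d(P',Q)|\le\eta .$$
The risk vectors on $\mathcal P_0$ of randomized estimators using $m_*$ documents form a convex set. This set must contain a vector with all coordinates below $5\Delta/2$. Otherwise a separating hyperplane would give a prior under which every estimator has Bayes risk at least $5\Delta/2$, contradicting Step 3.

The corresponding estimator has risk at most $5\Delta/2+\eta+Lm_*\eta$ at every $P\in\mathcal P$. For small $\eta$, this is at most $3\Delta$. ∎

### S.5 Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, apply Theorem 3.1 with $\kappa=T$ in part 1 and $\kappa=T\log V/\Delta$ in part 2, and multiply by $T$. In part 2, the estimate is $\mu(\widehat P)$.

For Corollary 3.2, put $\gamma=(1+\alpha)/(2\alpha)>1/2$, and suppose that tests of size $o(\delta^{-\gamma})$ exist. Let $N(\delta)$ be the least possible size, which is finite and non-increasing. Given $\eta>0$, choose $\delta_0$ such that $N(\delta)\le\eta\delta^{-\gamma}$ for $\delta\le\delta_0$. Splitting (3.2) at $\delta_0$ and using (3.3) gives
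$$m(3\Delta)\le C_0C_\gamma\eta^2\Delta^{-1/\alpha}+O\{\log^3(1/\Delta)\}.$$
Since $\eta$ is arbitrary, $m(\Delta)=o(\Delta^{-1/\alpha})$. This contradicts the hypothesis. ∎

### S.6 Proof of Theorem 3.2

Use the uniform prior on $P_1,\dots,P_M$. These generators are distinct, so $K>0$. We have $g_0\le K$ and $f_m\le mK$.

Let $m_1=\lfloor\log M/(4K)\rfloor$ if $M\ge16$, and let $m_1=0$ otherwise. For $m\le m_1$, any guess of $P$ based on $D_{1:m}$ is wrong with probability at least $1/2$. This follows from Fano's inequality when $M\ge16$, and is immediate when $m=0$. In particular, an independent posterior draw $Q$ differs from $P$ with probability at least $1/2$.

*Two-sample tests.* Compare the rejection probability under $(P,Q)$ with that under $(P,P)$. The difference is at least $1/3$ when $P\ne Q$, and zero when $P=Q$. Its mean is therefore at least $1/6$. Given $D_{1:m}$, the two mixtures being compared are the joint law of the collections and the product of its marginals. Pinsker's and Jensen's inequalities give
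$$1/6\le\sqrt{I_m(N_A,N_B)/2}.$$

*Attribution rules.* Compare the probability of answering "the first source" when the last collection comes from $P$ with that when it comes from $Q$. The mean difference is again at least $1/6$. In each of the two mixtures, the last collection shares its generator with one reference collection, and the other reference collection is independent. Comparing both mixtures with the product of the three marginals gives
$$1/6\le2\sqrt{I_m(N_A,N_B)/2}.$$

In both cases, $I_m(N_A,N_B)\ge1/72$ for all $m\le m_1$. If $M\ge16$, then (3.1) gives
$$\frac{\log M}{288K}\le\frac{m_1+1}{72}\le N_AN_BK .$$
If $M<16$, data processing gives $1/72\le I_0(N_A,N_B)\le\min(N_A,N_B)K$, which also implies the claim.

*One-sample tests.* Guess the unique $P_i$ with $d(P_i,\bar P_m)\le\delta$, if there is one. This guess is correct whenever $d(P,\bar P_m)\le\delta$. Hence $p_m(\delta)\ge1/2$ for $m\le m_1$. Lemma S.1 with $r=45$ gives $J_m(45N)\ge1/8$, because $3e^{-45/18}<1/4$. Conclude from (3.1) when $M\ge16$, and from $J_0(45N)\le45NK$ when $M<16$. ∎

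### S.7 Proof of Theorem 3.3

We use the Le Cam–Birgé theorem [21, 22] in the following form. Let the distance be Hellinger distance for independent, identically distributed observations, or Euclidean distance in the Gaussian sequence model. Suppose that for every $r\ge\epsilon$, each ball of radius $4r$ centered in the model contains at most $e^D$ model points that are pairwise more than $r$ apart, where $D\ge1$. Then $\lceil CD/\epsilon^2\rceil$ observations suffice for an estimator in the model with mean squared distance at most $C\epsilon^2$.

*Part 1.* Let $\|\cdot\|$ be the $L^2$ norm for the dominating measure. The density bounds give
$$\frac{\|p-q\|^2}{4\Lambda}\le h^2(p,q)\le\frac{\Lambda\|p-q\|^2}{4},\qquad\mathrm{KL}(p\|q)\le\Lambda\|p-q\|^2 .$$
Put $\epsilon=2\Lambda\sqrt\Delta$. Take $r\ge\epsilon$ and densities $p_1,\dots,p_M$, with $M\ge2$, that are more than $r$ apart and within $4r$ of some $p_0\in\mathcal P$, in Hellinger distance. By convexity,
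$$p_i'=p_0+(\epsilon/r)(p_i-p_0)\in\mathcal P .$$
The displayed inequalities give $h^2(p_i',p_j')>4\Delta$ for $i\neq j$, and $\mathrm{KL}(p_i'\|p_0)\le256\Lambda^4\Delta$. By the triangle inequality, no density is within $\sqrt\Delta$ of two of the $p_i'$. Part 2 of Theorem 3.2 now gives
$$\log M\le C(\Delta N)^2, \tag{S.2}$$
with $C$ depending on $\Lambda$.

If the model has diameter at most $\epsilon$, no observations are needed. Otherwise (S.2) applies with $M=2$, so $\Delta N$ is bounded below by a positive constant. We may then take $D=C(\Delta N)^2\ge1$. The Le Cam–Birgé theorem gives the claim. Rounding is absorbed because $\Delta N^2\ge\Delta N$.

*Part 2.* Let $X$ and $Y$ be independent observations with means $\theta$ and $\theta'$. Adding independent white noise of variance $1/2$ to $(X-Y)/2$ produces a standard observation with mean $(\theta-\theta')/2\in\Theta$. The assumed test therefore yields a two-sample test of sizes $(N,N)$ at separation $4\Delta$.

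Put $\epsilon=2\sqrt\Delta$, and shrink a packing toward its center by the factor $\epsilon/r$, as above. The new points lie in $\Theta$, have squared distances above $4\Delta$, and have KL divergence at most $32\Delta$ from the center. Part 1 of Theorem 3.2 gives (S.2) with an absolute constant. The proof ends as in part 1. ∎

### S.8 Proof of Theorem 4.1

**Construction.** There are $q=2^{s(s+1)/2}\ge8$ symmetric $s\times s$ matrices over $\mathbb F_2$. Choose greedily a set $\Theta$ of $k$-tuples $\theta=(A_1,\dots,A_k)$ of such matrices, any two of which differ in at least $k/4$ positions. Each choice excludes at most $2^kq^{k/4}\le q^{7k/12}$ tuples. Hence $|\Theta|\ge q^{5k/12}$.

Under $P_\theta$, a document is blank with probability $1-\varepsilon$. Otherwise it is a triple $(i,u,y)$, where $i\in\{1,\dots,k\}$ and $u\in\mathbb F_2^s$ are independent and uniform. With probability $1/2$, the document is *exact* and $y=A_iu$. Otherwise $y$ is independent and uniform on $\mathbb F_2^s$.

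For two parameters $\theta$ and $\theta'$, let $\omega=\Pr_{i,u}(A_iu\ne A_i'u)$. If $\theta\neq\theta'$, then $1/8\le\omega\le1$. Direct calculation gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})=\frac{\varepsilon\omega}{2}\log(2^s+1),\qquad\mathrm{TV}(P_\theta,P_{\theta'})=\frac{\varepsilon\omega}{2}.$$
These formulas give the stated bounds on $L$.

**Learning.** Suppose that an estimator using $m$ documents has risk at most one tenth of the smallest nonzero discrepancy. It then identifies $\theta$ with probability at least $0.9$. The binary entropy of $0.1$ is below $0.33$, and $\log|\Theta|\ge\frac5{12}\log8>0.86$. Fano's inequality therefore gives
$$m\cdot\frac\varepsilon2\log(2^s+1)\ge0.9\log|\Theta|-0.33\ge\frac12\log|\Theta|\ge cks^2 .$$
Thus $m\ge cks/\varepsilon$ for both discrepancies.

**Testing.** In one round, take $n=\lceil\sqrt k/\varepsilon\rceil$ documents from each collection. Let $Z$ count the cross pairs of non-blank documents with equal index. Then
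$$\mathbb EZ=n^2\varepsilon^2/k\in[1,4],\qquad\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2+2n^3\varepsilon^3/k^2\le36 .$$
So $\Pr(Z>0)\ge1/36$, and this probability does not depend on the generators.

If $Z=0$, output $0$. Otherwise choose one such pair $(i,u,y)$ and $(i,v,z)$ uniformly at random, and output
$$(-1)^{v^\top y+u^\top z}.$$
By symmetry, the chosen index is uniform.

If both documents are exact, the symmetry of the matrices makes the exponent equal to $v^\top(A_i+A_i')u$. The conditional mean of the output is then $1-\omega$.

If the first document is not exact, averaging over $y$ leaves only the event $v=0$. On that event, the law of $z$ does not depend on $\theta'$. The case in which the second document is not exact is symmetric.

Given $Z>0$, the mean output is therefore $(1-\omega)/4$ plus a known constant. The unconditional mean is known when $\theta=\theta'$, and it is smaller by at least $1/(36\cdot32)$ when $\theta\ne\theta'$. By Hoeffding's inequality, a constant number of independent rounds gives the required test. ∎
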